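# Recognizing Vacuous Tests in Linear Structural Equation Models with Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary variables (AVs) yield testable implications of a linear structural equation model. Since AVs are built from estimated coefficients, some of these implications are vacuous: they hold for every covariance matrix. We ask whether the vacuous ones can be recognized from the graph and the list of instruments, and find that the answer depends on the kind of instruments. For those used by the half-trek method, we give a necessary and sufficient graphical criterion, checkable by maximum flow. For arbitrary AVs without conditioning, the problem is equivalent to deciding whether a symbolic determinant is zero. With conditioning, even on one fixed variable, it is equivalent to polynomial identity testing, so an efficient graphical criterion would imply new circuit lower bounds. Lastly, we give a polynomial-time algorithm that avoids vacuous tests when there is no conditioning. It outputs a non-redundant basis for all vanishing covariances between AVs, whether or not the whole model is identified.

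## 1 Introduction

A causal effect estimated from observational data is only as credible as the model that identifies it. In a linear structural equation model (SEM), the assumptions are missing edges in a graph, and they are checked through the constraints they place on the covariance matrix. A standard source of constraints is overidentification: two valid instruments for one coefficient must give the same answer [Sargan, 1958; Pearl, 2004].

Graphical methods produce such constraints systematically. Chen et al. [2014] obtained them from the half-trek criterion of Foygel et al. [2012]. Chen et al. [2016] introduced *auxiliary variables*. Once the coefficient $\beta$ of $w\to z$ is identified, the variable $z-\beta w$ can serve as an instrument for other coefficients, and the process repeats. Chen, Kumor and Bareinboim [2017], henceforth CKB, combined AVs with conditioning and with AVs of the outcome. They called the result a *quasi-instrumental set* and derived a constraint from each spare instrument.

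CKB also observed that an implication of this kind may be *vacuous*. If $\alpha$ is estimated by $\sigma(z,y)/\sigma(z,x)$, then $\sigma(z,y-\alpha x)=0$ holds whatever the data. A researcher who checks it will see a perfect fit and will have learned nothing. Their algorithm guards against this by requiring the spare instrument to lie outside the set used for estimation. But the instruments are themselves built from earlier estimates, and a tautology can depend on that whole history. Can the vacuous constraints be recognized graphically?

In this paper, we answer this question for three nested classes of methods.

| Instruments | Deciding whether a constraint is vacuous |
|---|---|
| Half-trek type | Maximum flow (Theorem 2) |
| Arbitrary AVs, no conditioning | Equivalent to symbolic determinant identity testing (Theorem 3) |
| Arbitrary AVs with conditioning | Equivalent to polynomial identity testing (Theorem 4) |

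Both identity testing problems have efficient randomized algorithms, and derandomizing them is a long-standing open problem. In the last two rows, then, a random numerical check works, but one cannot replace it by an efficient rule like d-separation without solving that problem.

We also show that, without conditioning, individual constraints need not be screened. Each identified coefficient uses up exactly one vanishing covariance, which can be located in the graph. The remaining ones form a basis of tests (Theorem 5).

## 2 Preliminaries

Let $G=(V,D,B)$ be an acyclic mixed graph with directed edges $D$ and bidirected edges $B$. Its SEM is
$$y=\sum_{p\in Pa(y)}\lambda_{py}\,p+\epsilon_y,\qquad y\in V.$$
The errors have a positive definite covariance matrix $\Omega$ whose off-diagonal entries vanish outside $B$. The *model* is the set of resulting covariance matrices $\Sigma$. A property holds at *generic* points of the model if it holds outside a proper algebraic set of parameters. We write $\sigma(u,v\mid W)$ for partial covariance and $Anc(p)$ for the ancestors of $p$, including $p$.

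**Definition 1** [Chen et al., 2016]. For a set $E$ of directed edges into $z$, the *auxiliary variable* of $z$ that *subtracts* $E$ is
$$z^E=z-\sum_{(p\to z)\in E}\lambda_{pz}\,p .$$

Model variables are the case $E=\emptyset$. The *support* of $z^E$ consists of $z$ and the sets $Anc(p)$ for the edges $p\to z$ outside $E$. An AV is a combination of the errors in its support, and the weights are nonzero polynomials in the $\lambda$'s with nonnegative coefficients. Hence two AVs have covariance zero throughout the model if and only if their supports are disjoint and not joined by a bidirected edge. We then call them *uncorrelated*, and otherwise *correlated*.

Next, we record how the coefficients were estimated.

**Definition 2.** A *derivation* is a sequence of steps. A step identifies $k\ge1$ new edges $p_1\to y,\dots,p_k\to y$. Its *outcome* $v$ is an AV of $y$ that subtracts the new edges and possibly some identified earlier. Its *instruments* $u_1,\dots,u_k$ are AVs of distinct nodes that subtract only edges identified earlier. They come with conditioning sets $W_1,\dots,W_k\subseteq V$ such that

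1. (exogeneity) $\sigma(u_j,v\mid W_j)=0$ throughout the model, for each $j$;
2. (relevance) the matrix $[\sigma(u_j,p_i\mid W_j)]$ is nonsingular at generic points of the model.

The set of all identified edges is denoted $K$.

The quasi-instrumental sets of CKB (their Definition 5) express these two conditions graphically. They require a d-separation in the graph with the subtracted edges deleted, and unblocked paths from the instruments to the parents with no sided intersection. Our positive results use only conditions 1 and 2. Our hardness constructions satisfy the graphical conditions as well.

The equations in condition 1 are linear in the new coefficients. Solving them in order gives *estimates* $\hat\lambda_e(\Sigma)$, $e\in K$, which are rational functions of an arbitrary symmetric matrix $\Sigma$. At generic points of the model they equal the true coefficients. In particular, the estimates are algebraically independent.

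**Definition 3.** An *AV constraint* is an equation $\sigma(u,v\mid W)=0$ that holds throughout the model, where $u$ and $v$ are AVs subtracting edges of $K$. Its *statistic* is the rational function of $\Sigma$ obtained by substituting the estimates in the left side. The constraint is *vacuous* if its statistic is identically zero.

A derivation or constraint is *unconditioned* if its conditioning sets are empty. We write $w^*$ for the AV of $w$ that subtracts every edge of $K$ into $w$.

Lastly, we recall two problems from complexity theory. A *circuit* has inputs $1,x_1,\dots,x_q$ and gates $+,-,\times$. It is *skew* if every product has an input as one of its arguments. *Polynomial identity testing* (PIT) asks whether a circuit computes the zero polynomial. *Symbolic determinant identity testing* (SDIT) asks the same of a determinant whose entries are variables and integers. We use three known facts.

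- Skew circuits for the determinant can be constructed in polynomial time, and SDIT is polynomial-time equivalent to PIT for skew circuits [Toda, 1992; Malod and Portier, 2008].
- PIT has a randomized polynomial-time algorithm [Ibarra and Moran, 1983].
- If PIT has a deterministic polynomial-time algorithm, then either $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ or the permanent has no polynomial-size arithmetic circuits [Kabanets and Impagliazzo, 2004].

## 3 A Graphical Criterion for Vacuous Constraints

A spare instrument need not give a test, even if it is exogenous, relevant and different from the one already used.

**Example 1.** Consider the graph with edges
$$x\to y,\quad x\to z,\quad t\leftrightarrow x,\quad t\leftrightarrow z,\quad x\leftrightarrow y,\quad x\leftrightarrow z .$$
Identify $x\to y$ using $t$, and then $x\to z$ using $y^*$. Now $z^*$ is a second instrument for $x\to y$, and it meets the conditions for overidentification in Theorem 5 of CKB. However, $\sigma(z^*,y^*)=0$ is the equation that defined $\hat\lambda_{xz}$. In fact, the two estimates fit almost every positive definite matrix exactly, so this model has no equality constraint. The conditions of CKB therefore do not exclude vacuous constraints.

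We first reduce the unconditioned case to linear algebra. Regard AVs as linear forms in the model variables over the field $\mathbb F=\mathbb R(\lambda_e:e\in K)$. Represent the equation $\sigma(u,v)=0$ by the quadratic form $uv$. Let $\mathcal R$ be the $\mathbb F$-span of the forms $u_jv$ from all steps of the derivation.

**Theorem 1.** *For an unconditioned derivation, an AV constraint $\sigma(u,v)=0$ is vacuous if and only if $uv\in\mathcal R$. Moreover, if the forms of several unconditioned constraints are linearly independent modulo $\mathcal R$, then their statistics have linearly independent gradients at generic points of the model.*

The proofs of the theorems are in the Appendix.

Membership in $\mathcal R$ involves all the steps at once. For the following class, at most two of them matter.

**Definition 4.** An unconditioned derivation is of *half-trek type* if each step identifies all edges into its node, and each instrument is either a model variable or $z^*$ for the node $z$ of an earlier step.

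This class contains the derivations of the half-trek algorithm and the sequential use of residuals as instruments [Hausman and Taylor, 1983]. The derivation need not identify the whole model.

Let $G^*$ be the directed graph with nodes $w$ and $w^*$ for each $w\in V$, the edges of $K$, and the edges $w^*\to w$. The *flow* of a set of nodes is the largest number of vertex-disjoint directed paths from starred nodes to that set. Paths of length zero are allowed.

**Theorem 2.** *Consider a derivation of half-trek type and an AV constraint $\sigma(u,v)=0$, where $u$ and $v$ are nodes of $G^*$. The constraint is vacuous if and only if, possibly after exchanging $u$ and $v$,*

1. *$v=y^*$ for the node $y$ of some step, and*
2. *adding $u$ to the instruments of that step does not increase their flow.*

In Example 1, the criterion holds with $v=z^*$ and $u=y^*$. It also detects constraints that repeat no estimating equation. For instance, if $w$ and all its parents are instruments for $y$, then $\sigma(w^*,y^*)=0$ is vacuous.

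## 4 Vacuous Constraints and Identity Testing

By Theorem 2, it does not matter how the coefficients inside the instruments were estimated. This changes once an equation may be identified in parts.

**Example 2.** Let $s$ be a parent of $y_1$, $y_2$ and $y$. For $i=1,2$, add $d_i\to y$ and $d_i\leftrightarrow y_i$. Write $\lambda_i$ for the coefficient of $s\to y_i$. Use $y_2$ as the instrument for $\lambda_1$ and $y_1$ as the instrument for $\lambda_2$:
$$\hat\lambda_1=\frac{\sigma(y_1,y_2)}{\sigma(s,y_2)},\qquad \hat\lambda_2=\frac{\sigma(y_1,y_2)}{\sigma(s,y_1)} .$$
Next, identify both edges $d_i\to y$ using $y_1^*$ and $y_2^*$. The outcome $y'$ of this step subtracts only these two edges, and it satisfies $\sigma(y_i,y')=\hat\lambda_i\,\sigma(s,y')$.

Either $y_i$ is now a quasi-instrument for $s\to y$, with estimate
$$\frac{\sigma(y_i,y')}{\sigma(y_i,s)}=\frac{\sigma(s,y')\,\sigma(y_1,y_2)}{\sigma(s,y_1)\,\sigma(s,y_2)} .$$
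The right side does not depend on $i$. So if we estimate with $y_1$, the constraint $\sigma(y_2,y^*)=0$ is vacuous.

Now change only the first step, estimating $\lambda_1$ by regression. The statistic of the same constraint becomes $\sigma(s,y')\,\sigma(y_1,y_2\mid s)/\sigma(s,y_1)$, which is not identically zero.

The two steps for $y$ carried a discrepancy from one part of the model to another. By chaining such pairs of steps, a derivation can be made to compute.

In the next two theorems, the input is a graph, a derivation and an AV constraint. Equivalence means polynomial-time many-one reductions in both directions.

**Theorem 3.** *For unconditioned derivations and constraints, deciding vacuity is equivalent to SDIT.*

**Theorem 4.** *For arbitrary derivations and constraints, deciding vacuity is equivalent to PIT. This remains true if the constraint is unconditioned and the derivation conditions on only one fixed variable.*

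In both hardness proofs, every step is a quasi-instrumental set, and the constraint meets the overidentification conditions of CKB. The facts cited in Section 2 now give the following.

**Corollary 1.** *Vacuity can be decided in randomized polynomial time. If it has a necessary and sufficient criterion checkable in deterministic polynomial time, then either $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ or the permanent has no polynomial-size arithmetic circuits.*

Conditioning also has a statistical cost. Without it, Theorem 1 shows that every non-vacuous statistic has a nonzero gradient at generic points of the model, so the delta method applies. With it, a statistic can be extremely flat without being zero.

**Corollary 2.** *For every $k$, there is a graph with $O(k)$ nodes, a derivation, and a non-vacuous AV constraint whose statistic vanishes to order at least $2^k$ at generic points of the model.*

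## 5 Deriving a Non-Redundant Set of Testable Implications

Theorem 3 suggests that we should construct useful constraints directly, without listing candidates and filtering them. Let $H$ be the set of pairs $\{w,x\}$ such that $w^*$ and $x^*$ are uncorrelated. Algorithm 1 charges each identified coefficient to one pair in $H$.

To accommodate an instrument $z^E$ other than $z$ and $z^*$, we *insert* it in $G^*$. That is, we replace $z^*\to z$ by $z^*\to z^E\to z$, and redirect to $z^E$ the edges of $K\setminus E$ that enter $z$.

> **Algorithm 1.** TestBasis($G$, unconditioned derivation)
>
> 1. Set $F\leftarrow\emptyset$.
> 2. For each step, with new edges $p_1\to y,\dots,p_k\to y$:
>    - Insert its instruments in a fresh copy of $G^*$.
>    - Let $R$ be the set of nodes $w^*$ correlated with some $p_i$.
>    - Find $k$ vertex-disjoint directed paths from $R$ to the instruments.
>    - For the first node $w^*$ of each path, add $\{w,y\}$ to $F$.
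> 3. Return the constraints $\sigma(w^*,x^*)=0$ for $\{w,x\}\in H\setminus F$.

**Theorem 5.** *Algorithm 1 always finds the required paths, runs in polynomial time, and returns exactly $|H|-|K|$ constraints. Their statistics have the following properties.*

1. *Their gradients are linearly independent at generic points of the model. In particular, none of the constraints is vacuous.*
2. *The statistic of every unconditioned AV constraint is a linear combination of them, with coefficients that are rational functions of the estimates.*

With Gaussian samples from a generic point of the model, the delta method therefore gives a joint Wald test with $|H|-|K|$ degrees of freedom. If $K=D$, then $H$ is the set of missing bidirected edges. The returned constraints then characterize the model wherever the estimates and the coefficients in part 2 are defined.

In Example 2, $|H|=13$ and $|K|=5$, so there are eight tests. The algorithm discards $\{s,y_1\}$ and $\{s,y_2\}$, although $s$ was never an instrument. It keeps $\{y_1,y_2\}$, although each was the instrument for the other. The pair that is used up is determined by the start of the path to the instrument.

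## 6 Discussion and Related Work

The notion of a vacuous AV constraint is due to CKB, who connect it with a similar phenomenon for dormant independences [Shpitser et al., 2009]. We know of no earlier study of the complexity of recognizing one.

The closest results to Theorem 5 concern models that are fully identified by the half-trek criterion. For these, van Ommen and Mooij [2017] give a generically complete list of constraints, and van Ommen and Drton [2022] represent such constraints as determinants. Yao and Evans [2022] give defining polynomials and prove them minimal for a subclass of these graphs. Theorem 5 gives independent constraints for every unconditioned derivation, including derivations that identify parts of equations or only part of the model. Its guarantee concerns gradients and rational combinations, and it makes no claim about generating the polynomial ideal. A partially identified model may also have constraints that are not of AV form.

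Earlier hardness results in this area concern searching for instruments [Kumor et al., 2019] or deciding identifiability [Dörfler et al., 2024]. In our problem, the instruments are given and known to be valid. Identity testing has been used as a subroutine for identification [Gupta and Bläser, 2024], and Theorems 3 and 4 supply reductions in the opposite direction. Closest in spirit is Boege [2022], who encodes arithmetic in Gaussian conditional independence statements. We cannot impose such statements freely, since each of our equations must hold throughout a graphical model and must identify a new coefficient. Tests of constraints with vanishing gradient, as in Corollary 2, are studied by Drton and Xiao [2016].

Our reductions use the freedom to choose the instruments and the known edges that each one subtracts. They concern criteria that apply to all quasi-instrumental sets. A procedure that restricts these choices may have an easier vacuity problem, as Theorem 2 illustrates.

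## 7 Conclusion

We asked which constraints among auxiliary variables are tautologies. For instruments of half-trek type, the answer is a flow condition. For general AVs, the question is exactly as hard as symbolic determinant identity testing, and conditioning makes it exactly as hard as polynomial identity testing. Without conditioning, a basis of non-vacuous tests can still be read from the graph in polynomial time.

## Appendix A: Unconditioned Derivations

### A.1 Proof of Theorem 1

Pair quadratic forms with symmetric matrices by $\langle uv,\Sigma\rangle=u^{\mathsf T}\Sigma v$. Since the estimates are algebraically independent, substituting them embeds $\mathbb F$ in the field of rational functions of $\Sigma$. After substitution, each generator of $\mathcal R$ pairs to zero with $\Sigma$, by the definition of the estimates. So $uv\in\mathcal R$ implies vacuity.

Now let $m_1,\dots,m_r$ be forms of constraints that are independent modulo $\mathcal R$. Choose symmetric matrices $\Delta_1,\dots,\Delta_r$ over $\mathbb F$ that annihilate $\mathcal R$ and satisfy $\langle m_i,\Delta_j\rangle=\delta_{ij}$. Evaluate them at generic parameters $(\lambda,\Omega)$, with covariance matrix $\Sigma_0$.

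Along the line $\Sigma_0+t\Delta_j$, the true coefficients satisfy every estimating equation. For small $t$ the steps remain nonsingular, so the estimates are constant on the line. The $i$th statistic therefore equals $t\delta_{ij}$. This proves that the gradients are independent. The case $r=1$ shows that a form outside $\mathcal R$ gives a non-vacuous constraint. ∎

### A.2 Two lemmas

The forms $w^*$ are a basis for the linear forms over $\mathbb F$, because they are unitriangular in a topological order. Write $u[w]$ for the coordinate of $u$ on $w^*$. The coefficient of $w^*y^*$ in $uv$, for $w\ne y$, is $u[w]v[y]+u[y]v[w]$.

If $u$ is an AV of $z$, then $u[z]=1$. Any other $w$ with $u[w]\neq0$ is an ancestor of a parent whose edge $u$ does not subtract. Thus
$$u[w]\ne0\ \Longrightarrow\ \operatorname{supp}(w^*)\subseteq\operatorname{supp}(u).\tag{1}$$
In particular, if $u$ and $v$ are uncorrelated, then $uv$ is a combination of the monomials $w^*x^*$ with $\{w,x\}\in H$.

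**Lemma 1.** *Let $u$ and $u'$ be uncorrelated AVs with $u[y]\ne0$ and $u'[w]\ne0$. If $w^*$ is correlated with a parent $p$ of $y$, then $u$ is an AV of $y$ that subtracts $p\to y$.*

*Proof.* We have $y\in\operatorname{supp}(u)$. If the conclusion fails, then $\operatorname{supp}(u)$ contains $Anc(p)=\operatorname{supp}(p)$. By (1), $\operatorname{supp}(u')$ contains $\operatorname{supp}(w^*)$. Hence $u$ and $u'$ are correlated, a contradiction. ∎

The second lemma is a standard use of the Lindström–Gessel–Viennot lemma, as in Sullivant et al. [2010].

**Lemma 2.** *Insert in $G^*$ at most one AV of each node. Let $U$ be a set of nodes and $R$ a set of starred nodes. The rank over $\mathbb F$ of $(u[w])_{u\in U,\,w^*\in R}$ equals the largest number of vertex-disjoint directed paths from $R$ to $U$.*

*Proof.* Give each edge of $K$ its coefficient as weight, and give the other edges weight 1. Every node other than the starred ones is the weighted sum of its parents. So $u[w]$ is the total weight of the paths from $w^*$ to $u$. By the Lindström–Gessel–Viennot lemma, each minor is the signed sum of the weights of the vertex-disjoint path systems between its columns and its rows. The edges of weight 1 form a forest, so a system with given endpoints is determined by the edges of $K$ that it uses. Distinct systems thus have distinct monomials, and no terms cancel. ∎

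### A.3 Proof of Theorem 2

Let $Y$ be the set of nodes that have a step, and let $U_y$ be the span of the instruments of $y\in Y$. By Lemma 2, condition 2 says that $u\in U_y$. Sufficiency follows from Theorem 1.

Conversely, suppose that the constraint is vacuous. Then
$$uv=\sum_{y\in Y}a_y\,y^*,\qquad a_y\in U_y.\tag{2}$$
We claim that $a_y=0$ unless $y^*\in\{u,v\}$.

Suppose otherwise for some $y$. By relevance, $a_y$ has nonzero covariance with a parent $p$ of $y$ at generic parameters. So there is a node $w$ such that $a_y[w]\ne0$ and $w^*$ is correlated with $p$. Exogeneity gives $w\neq y$.

Compare the coefficients of $w^*y^*$ in (2). On the left, the coefficient is zero by Lemma 1, because neither factor is $y^*$. On the right, the term $a_yy^*$ contributes $a_y[w]\neq0$. The only other term that can contribute is $a_ww^*$. Hence $w\in Y$, and some instrument of $w$ has a nonzero coordinate on $y^*$. By Lemma 1, that instrument is $y^*$. So the step of $y$ precedes the step of $w$. By relevance of the latter step, $y^*$ is correlated with a parent of $w$.

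Some instrument of $y$ has a nonzero coordinate on $w^*$, and it is uncorrelated with $y^*$. Apply Lemma 1 with $y$ and $w$ exchanged. This instrument subtracts an edge into $w$, so the step of $w$ precedes the step of $y$. This contradiction proves the claim.

Since $uv\ne0$, we may now assume that $v=y^*$ with $y\in Y$. If $u$ is not of the form $z^*$ with $z\in Y$, then (2) reads $uy^*=a_yy^*$, so $u\in U_y$. If $u=z^*$ with $z\in Y$, then $z\ne y$ and (2) reads
$$(z^*-a_y)\,y^*=a_z\,z^* .$$
By unique factorization, $a_z=c\,y^*$ for some $c\in\mathbb F$. If $c\ne0$, then $y^*\in U_z$. If $c=0$, then $z^*=a_y\in U_y$. ∎

### A.4 Proof of Theorem 5

Fix a step with outcome $v$ and instruments $u_1,\dots,u_k$. On the model,
$$\sigma(u_j,p_i)=\sum_{w^*\in R}u_j[w]\,\sigma(w^*,p_i).$$
By relevance, the matrix $(u_j[w])_{w^*\in R}$ has rank $k$. By Lemma 2, the required paths exist, and their first nodes index a nonsingular submatrix. A maximum-flow computation finds them.

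Let $w^*$ be one of these first nodes. Some $u_j[w]$ is nonzero and $v[y]=1$, so $\{w,y\}\in H$ by (1). The supports of $u_j$ and $v$ are disjoint, so $u_j[y]=0$, and the coefficient of $w^*y^*$ in $u_jv$ is $u_j[w]$. In any form from an earlier step, the coefficient of $w^*y^*$ is zero. Otherwise, by Lemma 1, one of its factors would subtract an edge $p_i\to y$ that had not yet been identified.

Form the matrix whose rows are the $|K|$ generators of $\mathcal R$ and whose columns are the $|K|$ selected monomials, both ordered by step. We have shown that it is block triangular with nonsingular diagonal blocks. Three things follow:

- The selected pairs are distinct, so $|F|=|K|$.
- The generators of $\mathcal R$ are linearly independent.
- Together with the monomials indexed by $H\setminus F$, they form a basis for the span of the monomials indexed by $H$.

Part 1 now follows from Theorem 1. For part 2, expand the form of the constraint in this basis, substitute the estimates, and pair with $\Sigma$. The terms from $\mathcal R$ vanish. ∎

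## Appendix B: Equivalence with Identity Testing

### B.1 Reductions to identity testing

Partial covariances are ratios of determinants, and so are the estimates, by Cramer's rule. The statistic of any AV constraint is therefore computed by a polynomial-size circuit with divisions. By relevance, no divisor is the zero function. Carrying a numerator and a denominator at each gate gives a division-free circuit for a numerator of the statistic. This reduces vacuity to PIT.

In the unconditioned case, list the coefficient vectors of $uv$ and of the generators of $\mathcal R$, in the monomials of the model variables. The generators are independent by A.4. By Theorem 1, the constraint is vacuous if and only if the whole list is dependent. Since the coefficients are real polynomials, this happens if and only if the Gram determinant is the zero polynomial.

Each Gram entry is an integer polynomial of degree at most four in the $\lambda$'s. Multiplication by such an entry takes polynomially many skew gates. Substituting in a skew circuit for the determinant thus gives a skew circuit, and reduces vacuity to SDIT.

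### B.2 The graph and the derivation

For the converse reductions, we simulate a circuit with inputs $1,x_1,\dots,x_q$. The number $N$ below is the number of gate nodes used in B.3 and B.4, which is linear in the size of the circuit. The graph has the following nodes:

- roots $S=\{s_0,s_1,s_2,s_3\}$;
- roots $c_1,\dots,c_{3N}$, where we put $C_j=\{c_1,\dots,c_{3(N+1-j)}\}$ for $1\le j\le N+1$;
- roots $d_1,d_2,d_3$;
- sinks $b_0,\dots,b_q,g_0,g_1,\dots,g_N$, processed in this order.

Bidirected edges join every two nodes of $S\cup C_1$, and join every $d_i$ to every sink. There are no other bidirected edges.

All directed edges will be identified. For a sink $z$, write $\lambda_{iz}$ for the coefficient of $s_i\to z$. If $I$ indexes some parents of $z$ in $S$, let
$$z_I=z^*+\sum_{i\in I}\lambda_{iz}s_i .$$
This is the AV that subtracts all the other edges into $z$.

Each $b_l$ has parents $S\cup C_1$, and $g_0$ has parents $(S\setminus\{s_0\})\cup C_1$. These edges are identified by regression, with the parents as their own instruments.

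For $j\ge1$, the *gate node* $g=g_j$ is specified by a *home* $h\in\{0,1,2,3\}$ and by $r$ *reads*, where $1\le r\le3$. A read consists of an earlier sink $z$, a set $I$ as above, and a *pivot* in $I$. The sinks of the reads are distinct, and so are their pivots. At most one read has $|I|>1$. The parents of $g$ are $d_1,\dots,d_r$, $s_h$ and $C_j$. Their edges are identified in two steps.

**Step A** identifies the edges from $d_1,\dots,d_r$. Its outcome subtracts only these edges. Its instruments are the variables $z^*$, one for each read.

**Step B** identifies the remaining edges, with outcome $g^*$. Its instruments are $z_I$ for each read, $s_i$ for each $i$ that is not a pivot, and the nodes of $C_{j+1}$. There are $4+|C_{j+1}|=1+|C_j|$ of them, as required.

*Exogeneity.* In Step A, the supports are $\{z\}$ and $\{g,s_h\}\cup C_j$. In Step B, the outcome has support $\{g\}$, and no instrument has $g$ or any $d_i$ in its support. In both cases, the supports are disjoint and not joined by a bidirected edge. The corresponding d-separations hold because, once the subtracted edges are deleted, every path between the two nodes has a collider at some $d_i$ or at a sink.

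*Relevance.* In Step A, the matrix consists of the distinct free parameters $\Omega_{zd_i}$. The paths are $r$ disjoint edges $z\leftrightarrow d_i$.

In Step B, $z^*$ is uncorrelated with $S\cup C_1$, so each $z_I$ may be replaced by $\sum_{i\in I}\lambda_{iz}s_i$. After this replacement, the instruments are a nonsingular triangular transformation of $S\cup C_{j+1}$. Their covariance matrix with $\{s_h\}\cup C_j$ is generically nonsingular, since the covariance matrix of $S\cup C_1$ is unrestricted. For the paths, match $s_h$ and the nodes of $C_{j+1}$ to themselves. Match the other three nodes of $S$ to $C_j\setminus C_{j+1}$ along bidirected edges. Prefix $z\leftarrow s_i$ when $i$ is the pivot of a read of $z$. These paths have no colliders and no sided intersection.

### B.3 Linear operations and the proof of Theorem 3

From now on, all coefficients denote their estimates, so every quantity is a rational function of $\Sigma$. Put $\omega_z(i)=\sigma(z^*,s_i)$.

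Every sink $z$ earlier than $g=g_j$ satisfies $\sigma(z^*,c)=0$ for all $c\in C_j$, because these are among its estimating equations. The outcome of Step A is
$$g^*+\lambda_{hg}s_h+\sum_{c\in C_j}\lambda_{cg}\,c .$$
So for each read, Step A gives
$$\sigma(z^*,g^*)=-\lambda_{hg}\,\omega_z(h).\tag{3}$$
Step B then gives
$$\sum_{i\in I}\lambda_{iz}\,\omega_g(i)=\lambda_{hg}\,\omega_z(h)\tag{4}$$
for each read, and $\omega_g(i)=0$ whenever $i$ is not a pivot.

Let $\gamma_i=\lambda_{ib_0}$. If $s_i$ is a parent of a sink $z$ and $k\ne i$, we say that $z$ *stores at $(i,k)$* the function
$$[z]_{ik}=\frac{\gamma_i\gamma_k\,\omega_z(k)}{\lambda_{iz}} .$$
For a read with $I=\{i\}$ and $i\neq h$, equation (4) becomes
$$[g]_{hi}=[z]_{ih}.\tag{5}$$
We have $\omega_{b_l}=0$, so for a read of $b_l$ with $h\notin I$ it becomes
$$\sum_{i\in I}\frac{\lambda_{ib_l}}{\gamma_i}\,[g]_{hi}=0.\tag{6}$$

One gate node can therefore perform any of the following operations.

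1. **Swap.** Suppose $z$ stores $f$ at $(i,h)$. Take home $h$ and read $z$ with $I=\{i\}$. Then $g$ stores $f$ at $(h,i)$, and $\omega_g(k)=0$ for all $k\ne i$.
2. **Move.** In addition to that read, read $b_0$ with $I=\{i,k\}$ and pivot $k\notin\{i,h\}$. Then $g$ stores $-f$ at $(h,k)$.
3. **Add.** Suppose distinct sinks store $f_1$ at $(1,0)$ and $f_2$ at $(2,0)$. Take home 0 and read them with $I=\{1\}$ and $I=\{2\}$. Also read $b_0$ with $I=\{1,2,3\}$ and pivot 3. Then $g$ stores $-f_1-f_2$ at $(0,3)$.
4. **Scale.** Move from $(1,0)$ to $(0,2)$, using $b_l$ in place of $b_0$. Then $g$ stores $-\xi_lf$, where
$$\xi_l=\frac{\lambda_{1b_l}\,\gamma_2}{\lambda_{2b_l}\,\gamma_1}.$$

Swaps and moves lead from any position to any other in a bounded number of operations. The three moves $(i,h)\to(h,k)\to(k,i)\to(i,h)$ change the sign, and two swaps make a fresh copy. A sink may be read by any number of later gate nodes. Hence the stored functions are closed under addition, subtraction and multiplication by each $\xi_l$, at a cost of $O(1)$ gate nodes per operation.

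The functions $\xi_1,\dots,\xi_q$ are algebraically independent, because the estimates are. The function $\kappa=[g_0]_{10}$ is nonzero, because $\omega_{g_0}(0)=\sigma(g_0,s_0\mid Pa(g_0))$.

Given a skew circuit computing $f$, start from $\kappa$ and follow the circuit to store $\kappa f(\xi)$. End with a swap, so that a gate node $g$ stores this function at $(h,k)$, with $k$ a pivot. The equation
$$\sigma(s_k,g^*)=0\tag{7}$$
holds throughout the model, and its statistic is
$$\frac{\lambda_{hg}}{\gamma_h\gamma_k}\,\kappa\,f(\xi).$$
So (7) is vacuous if and only if $f$ is the zero polynomial. Together with B.1, this proves Theorem 3. ∎

Constraint (7) meets the overidentification conditions of CKB. The node $s_k$ is not an instrument in Step B of $g$. It has the unblocked path $s_k\leftrightarrow s_h\to g$, and it is d-separated from $g$ once the directed edges into $g$ are deleted.

### B.4 Multiplication and the proofs of Theorem 4 and Corollary 2

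Suppose $z$ stores $f_1$ at $(1,0)$, and a different sink $z'$ stores $f_2$ at $(2,1)$ with $\omega_{z'}(0)=0$. The last condition holds if $z'$ was produced by a swap.

Take a gate node $g$ with home 0 that reads $z$ with $I=\{1\}$ and $z'$ with $I=\{2\}$. In Step B, condition the instrument $z'_{\{2\}}$ on $s_1$.

This is still a valid step. On the model, $g^*$ is uncorrelated with $s_1$, so exogeneity is preserved. In the relevance matrix, conditioning subtracts a multiple of the row of $z_{\{1\}}$ from the row of $z'_{\{2\}}$, which leaves the determinant unchanged. Graphically, $s_1$ is not a descendant of any $d_i$ or any sink, and it does not lie on the path chosen for $z'$.

Write $\sigma_{ik}=\sigma(s_i,s_k)$. By (3), $\sigma(z'^*,g^*)=0$. The conditioned equation therefore reads
$$\lambda_{2z'}\,\omega_g(2)=\frac{\bigl(\omega_{z'}(1)+\lambda_{2z'}\sigma_{12}\bigr)\,\omega_g(1)}{\sigma_{11}} .$$
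By (5), $[g]_{01}=f_1$. Substituting this and $[z']_{21}=f_2$ gives
$$[g]_{02}=\mu\,f_1\,(f_2+\gamma_1\gamma_2\sigma_{12}),\qquad \mu=\frac1{\gamma_1^2\,\sigma_{11}} .$$
Repeat the construction with $b_0$, which stores zero, in place of $z'$. Subtracting the two results stores $\mu f_1f_2$.

Call a function $A$ *encoded* if $A/\mu$ is stored. The encoded functions are closed under $+$, $-$ and $\times$, at a cost of $O(1)$ gate nodes per operation. They include $\tau=\mu\kappa\neq0$ and each $\tau\xi_l$.

Now take an arbitrary circuit. For each of its gates, computing a polynomial $f$, we encode a pair $(Tf(\xi),T)$, where $T$ is a power of $\tau$. The inputs give the pairs $(\tau,\tau)$ and $(\tau\xi_l,\tau)$. From pairs $(A,T)$ and $(A',T')$, a sum or difference gives $(AT'\pm A'T,\ TT')$, and a product gives $(AA',\ TT')$.

Apply (7) to the first entry of the output pair. Its statistic is $f(\xi)$ times a nonzero rational function, so it is vacuous if and only if $f=0$. The only variable ever conditioned on is $s_1$. Together with B.1, this proves Theorem 4. ∎

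For Corollary 2, square $\tau$ repeatedly $k$ times and apply (7). This uses $O(k)$ nodes. The statistic is $\tau^{2^k}$ times a function that is defined and nonzero at generic points of the model. At those points $\tau$ is defined and vanishes, since $g_0^*$ is uncorrelated with $s_0$. ∎
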